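# A sharp gain condition for robust stabilization with spiking neuronal communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrate-and-fire neurons let a sensor communicate with a controller through fixed-amplitude spikes, with no clock and no plant model on the sensor side. We ask which nonlinear loops keep their global robust stability when such neurons replace the analog link. Consider an analog loop that is input-to-state stable (ISS) with respect to disturbances and measurement errors, and let $\gamma$ be its gain from the measurement error to the derivative of the output. Assume $\gamma(s)=O(s)$ at zero and set $\Gamma=\limsup_{s\to\infty}\gamma(s)/s^2$. If $\Gamma=0$, a first-order linear synapse and a finite-dimensional controller give global practical ISS for all firing thresholds. If $\Gamma$ is finite, a nonlinear decoder of the spike times does so for threshold vectors of norm below $c/\Gamma$. Conversely, for every such $\gamma$ with $\Gamma>0$, some loop with that gain cannot be robustly stabilized by any causal receiver when the thresholds exceed $C/\Gamma$. The constants $c$ and $C$ are absolute, so the condition is sharp over the class of loops with a given gain. The results extend to controllers that use output derivatives, and they yield the critical growth exponents for uncertain chains of integrators.

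*Keywords:* Neuromorphic control; Nonlinear systems; Input-to-state stability; Fundamental limitations.

## 1 Introduction

Neuromorphic control seeks to close feedback loops with spikes, as nervous systems do. One attraction is the simplicity of the transmitter. Two integrate-and-fire neurons turn a measured signal into a spike train, and they need no model, clock or synchronization with the receiver. It is therefore important to know what this simplicity costs in terms of the plants that can be stabilized.

Petri, Postoyan, Steur and Heemels [1] connect such an encoder to a linear synaptic decoder and a nonlinear controller. They prove global practical input-to-state stability (ISS), assuming that the controller already makes the plant *together with the decoder* ISS. They verify this assumption for stabilizable and detectable linear plants, and for nonlinear plants under a small-gain condition. This leaves open which nonlinear loops can be closed through spikes at all, and whether a linear synapse is a restriction.

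We answer both questions in terms of one gain of the analog loop. Let $\gamma$ be the gain from the measurement error to the output derivative, with $\gamma(s)=O(s)$ at zero, and let $\Gamma=\limsup_{s\to\infty}\gamma(s)/s^2$.

| Growth of $\gamma$ | Every ISS loop with gain $\gamma$ | Some ISS loop with gain $\gamma$ |
|---|---|---|
| $\Gamma=0$ | is implementable with a linear synapse, for all thresholds | |
| $0<\Gamma<\infty$ | is implementable with a timing decoder, for thresholds of norm below $c/\Gamma$ | defeats every causal receiver for thresholds above $C/\Gamma$ |
| $\Gamma=\infty$ | | defeats every causal receiver for all thresholds |

In the positive results the analog controller is reused unchanged, and the receiver needs no other information than $\gamma$. No global Lipschitz, triangularity or minimum-phase condition is imposed. We also exhibit plants with finite $\Gamma$ for which the timing decoder succeeds, while every linear decoder followed by a continuous controller fails at every threshold.

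The exponent two has a simple origin. Spikes of amplitude $\alpha$ reveal the integral of the output up to $\alpha$. An output with slope at most $M$ can then be recovered up to an error of order $\sqrt{\alpha M}$, and the loop turns this error into a slope $\gamma(\sqrt{\alpha M})$. The main difficulty is to come arbitrarily close to this square-root law with one finite-dimensional system that knows neither $M$, nor $\alpha$, nor the noise level.

Compared to [1], the hypothesis concerns the analog loop alone and comes with a converse. The nonlinear class obtained from [1, Proposition 3 and Lemma 2] has linear $\gamma$. The emulation results in [2] and [3] place the spikes at the actuator, and treat linear systems and Lipschitz closed loops, respectively. In analog output feedback, growth obstructions were found by Mazenc, Praly and Dayawansa [4], whose finite escape argument we adapt in Section 6. The homogeneous designs of [5], applied to a plant augmented with its filter, are the closest precedent for our result on chains with power growth strictly below the critical one.

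Several tools have known origins. The square-root law is the Landau–Kolmogorov accuracy of differentiators [6,7]. Those designs use a known bound on the highest derivative, which is unavailable in a global problem. Our window selection and our use of confidence intervals follow ideas from adaptive nonparametric estimation [8,9]. Dynamic high gain is taken from [10], implicit Lyapunov functions from [11], and the small-gain method from [12].

Sections 2 and 3 fix the notation and the problem, and Section 4 presents the two receivers. The main results are in Section 5. Section 6 applies them to chains of integrators, and Section 7 gives examples. The longer proofs are in the appendices.

## 2 Preliminaries

*Norms.* We write $|\cdot|$ for the Euclidean norm, $|x|_P=(x^\top Px)^{1/2}$, and $\|\cdot\|_I$ for the essential supremum on an interval $I$.

*Functions.* We set $s_+=\max\{0,s\}$ and $\mathrm{dz}_r(s)=\mathrm{sign}(s)(|s|-r)_+$. The map $\mathrm{sat}$ is the projection onto the closed unit ball. The classes $\mathcal K_\infty$ and $\mathcal{KL}$, and ISS, are as in [13]. For $c>0$, $c/0=\infty$ and $c/\infty=0$.

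*Solutions.* Inputs are measurable and locally essentially bounded. Solutions are absolutely continuous between spikes and need not be unique. Differential inequalities hold almost everywhere. Signals with jumps are right-continuous, except that initial values are taken before a possible spike at time $0$.

## 3 Problem description

### 3.1 Plant and spike encoder

Consider
$$\dot x_p=f_p(x_p,u,d),\qquad y=h_1(x_p)+w\in\mathbb R^{n_y},\tag{1}$$
with $f_p$ continuous, disturbance $d$ and measurement noise $w$. Fix $n\ge1$ and $C^1$ maps $h_1,\dots,h_n$ that vanish at the origin and satisfy $Dh_jf_p=h_{j+1}$ for $j<n$. With $z_j=h_j(x_p)$ and $v=Dh_nf_p$,
$$\dot z_j=z_{j+1}\quad(j<n),\qquad \dot z_n=v .$$
The choice $n=1$ imposes no structure and is the case described in the introduction.

The encoder is that of [1]. Each component $y_i$ drives two neurons,
$$\dot\xi_{i,1}=(y_i)_+,\qquad \dot\xi_{i,2}=(-y_i)_+,\qquad \xi_{i,k}(0)\in[0,\alpha_{i,k}].$$
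When $\xi_{i,k}$ reaches the threshold $\alpha_{i,k}>0$, it is reset to zero and a Dirac pulse of amplitude $(-1)^{k+1}\alpha_{i,k}$ is sent on channel $i$. We denote the spike train by $y_s$ and the vector of thresholds by $\alpha$.

Let $Y(t)=y_s([0,t])$, with $Y(t)=0$ for $t<0$, and let $e_i=\xi_{i,2}-\xi_{i,1}$. Integrating the neuron dynamics gives
$$Y(t)=\int_0^ty+e(t)-e(0),\qquad |e|\le|\alpha|.\tag{2}$$
A *receiver* is any causal map from spike trains without accumulation points to inputs $u$.

### 3.2 The analog loop

We are given a controller
$$\dot x_c=f_c(x_c,q),\qquad u=h_c(x_c,q),\qquad q=(q_1,\dots,q_n),\tag{3}$$
with $f_c$ and $h_c$ continuous. It is designed for the analog measurements $q_j=z_j+\varepsilon_j$. Let $X=(x_p,x_c)$.

**Assumption 1.** There are $\beta_0\in\mathcal{KL}$ and $\gamma_0,\dots,\gamma_n\in\mathcal K_\infty$, with $\gamma_j(s)=O(s)$ as $s\to0$ for $j\ge1$, such that all solutions of (1), (3) with $q_j=z_j+\varepsilon_j$ satisfy
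$$|X(t)|\le\max\{\beta_0(|X(0)|,t),\ \gamma_0(\|\varepsilon\|_{[0,t]}),\ \gamma_0(\|d\|_{[0,t]})\}\tag{4}$$
and, for almost all $t$,
$$|v(t)|\le\max\{\beta_0(|X(0)|,t),\ \max_{1\le j\le n}\gamma_j(\|\varepsilon_j\|_{[0,t]}),\ \gamma_0(\|d\|_{[0,t]})\}.\tag{5}$$

Inequality (4) is ISS of the analog loop. By continuity it implies (5) for some gains, so the only further requirement is their behavior at zero. Their behavior at infinity is measured by
$$\Gamma:=\max_{1\le j\le n}\ \limsup_{s\to\infty}\left(\frac{\gamma_j(s)^j}{s^{n+1}}\right)^{\frac1{n+1-j}}\in[0,\infty].$$
For $G>\Gamma$ there is $c_G$ such that $\gamma_j(s)\le c_Gs+G^{(n+1-j)/j}s^{(n+1)/j}$ for all $s\ge0$. Hence, for $B\ge0$ and $\ell\ge1$,
$$\gamma_j(B\ell^j)\le B\ell^{n+1}\Big(\frac{c_G}{\ell}+(GB)^{\frac{n+1-j}{j}}\Big).\tag{6}$$

### 3.3 Objective

Let $\phi$ collect the state of the plant and the states of all differential equations in the receiver.

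**Objective 1.** Given a set $\mathcal A$ of threshold vectors, find one receiver, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that the following holds for all $\alpha\in\mathcal A$, all initial conditions and all $d,w$.

1. Maximal solutions are complete and have finitely many spikes on bounded intervals.
2. For all $t\ge0$,
$$|\phi(t)|\le\max\{\beta(|\phi(0)|,t),\gamma(\|d\|_{[0,t]}),\gamma(\|w\|_{[0,t]}),\gamma(|\alpha|)\}.\tag{7}$$

This is the objective of [1] when $\mathcal A$ contains all thresholds and the receiver is a linear time-invariant (LTI) decoder followed by a finite-dimensional controller.

## 4 Spike decoders and controller

Both receivers compute an estimate $q$ and feed it to (3).

### 4.1 Linear decoder

The decoder is the first-order synapse
$$\dot x_f=-x_f+y_s,\qquad \hat y=x_f.\tag{8}$$
We extend the controller by one estimator per output component. Each copy is tuned for the gains $\gamma_j(\sqrt{n_y}\,\cdot)$, which preserves the property $\Gamma=0$. It is thus enough to describe and analyze the case $n_y=1$.

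With $\iota=\hat y-\hat z_0$, $L=L_0+\lambda_+$ and $\hat z_{n+1}=q_{n+1}=0$, the estimator is, for $j=1,\dots,n$,
$$\begin{aligned}
\dot{\hat z}_0&=\hat z_1-\hat y+k_0L\iota,\qquad \dot{\hat z}_j=\hat z_{j+1}+k_jL^{j+1}\iota,\\
\dot\lambda&=|\iota|\,\big(\Lambda(|\iota|)^2-L^2\big)_+-\kappa L\lambda,\\
\dot q_j&=q_{j+1}+(L_0+|s_j|)s_j,\\
s_j&=\mathrm{dz}_{r_j}(\hat z_j-q_j),\qquad r_j=R(L)L^{j-1}\lambda_+ .
\end{aligned}\tag{9}$$
The constants $k_j,\kappa,L_0$ and the locally Lipschitz functions $\Lambda,R$ are selected in Appendix A.

The first two lines form a high-gain observer whose gain rises with the innovation $\iota$. The function $\Lambda$ is a steep staircase, and its plateaus keep the gain bounded. The gain may still overshoot, in which case $\hat z$ peaks. The last two lines keep these peaks out of the loop, because $q_j$ is corrected only when it leaves a confidence interval of radius $r_j$ around $\hat z_j$.

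### 4.2 Timing decoder

Fix $\delta>0$ and $L_0\ge1$. At time $t$, for each $\ell\in\{L_0,2L_0,4L_0,\dots\}$, let $\pi_\ell$ be the least-squares polynomial approximation of $Y$, of degree at most $n$, on $[t-1/\ell,t]$. Let $L(t)$ be the smallest such $\ell$ with $\|Y-\pi_\ell\|_{[t-1/\ell,t]}\le\delta$, and set
$$q_j(t)=\pi_{L(t)}^{(j)}(t).\tag{10}$$
This decoder starts with an empty memory and only uses the spikes of the last time unit.

## 5 Closed-loop system stability

We view the closed loop as the interconnection of the analog loop, from $\varepsilon$ to $v$, with the communication scheme, from $v$ to $\varepsilon_j=q_j-z_j$. In view of (5), the relevant output of the latter is
$$\Theta:=\max_{1\le j\le n}\gamma_j(|\varepsilon_j|).$$

### 5.1 Properties of the communication schemes

For the linear decoder, (2) shows that $x_f-e$ does not jump and that
$$\tfrac{d}{dt}(x_f-e)=-(x_f-e)+y-e.\tag{11}$$
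This cancellation of jumps is also used in [3]. Define $\tilde z_0=\iota-e$, $\tilde z_j=z_j-\hat z_j$, $\tilde z_{n+1}=v$ and $\varepsilon_{n+1}=-v$. Then
$$\begin{aligned}
\dot{\tilde z}_0&=\tilde z_1-k_0L\iota+w,\qquad \dot{\tilde z}_j=\tilde z_{j+1}-k_jL^{j+1}\iota,\\
\dot\varepsilon_j&=\varepsilon_{j+1}+(L_0+|s_j|)s_j,\qquad s_j=-\mathrm{dz}_{r_j}(\varepsilon_j+\tilde z_j).
\end{aligned}\tag{12}$$
Together with the equation for $\lambda$, this is a continuous-time system with state $\chi=(\tilde z_0,\dots,\tilde z_n,\lambda,\varepsilon_1,\dots,\varepsilon_n)$ and inputs $v,e,w$.

**Proposition 1.** *If $\Gamma=0$, the parameters of (9) can be selected so that, for some $\sigma\in\mathcal K_\infty$ and some function $T$, every solution with $|v|\le M$ and $|e|,|w|\le\nu$ satisfies*
$$\Theta(t)\le\max\{M/2,\sigma(\nu)\},\qquad|\chi(t)|\le\sigma(\max\{M,\nu\})$$
*in each of the following cases:*

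- *(a) for all $t$, if $|\chi(0)|\le\nu$;*
- *(b) for all $t\ge T(r)$, if $\max\{|\chi(0)|,M,\nu,1/\nu\}\le r$.*

**Proposition 2.** *There is $c_n>0$, depending only on $n$, with the following property. If $0<\bar\alpha<c_n/\Gamma$, there are $\delta$, $L_0$ and $\sigma\in\mathcal K_\infty$ such that, for $|\alpha|\le\bar\alpha$, (10) defines a measurable, locally bounded signal and*
$$\Theta(t)\le\max\Big\{\tfrac12\|v\|_{[(t-1)_+,t]},\ \sigma(|\alpha|),\ \sigma\Big(\|w\|_{[0,t]}+\mathbf 1_{t<1}\textstyle\sum_j|z_j(0)|\Big)\Big\}.$$

The proofs are in Appendices A and B.

### 5.2 Stability of the closed loop

**Theorem 1.** *Suppose Assumption 1 holds.*

- *(i) If $\Gamma=0$, the linear decoder (8) with the controller (3), (9) achieves Objective 1 for the set of all threshold vectors.*
- *(ii) If $0<\bar\alpha<c_n/\Gamma$, the timing decoder (10) with the controller (3) achieves Objective 1 for $\mathcal A=\{\alpha:|\alpha|\le\bar\alpha\}$.*

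*Proof.* Let $N=\max\{\|d\|_{[0,\infty)},\|w\|_{[0,\infty)},|\alpha|\}$. By causality we may assume $N<\infty$ and prove (7) with these norms. The functions $\sigma_i\in\mathcal K_\infty$ below depend neither on the solution nor on $\alpha$. Statements about $\chi$ and $x_f$ concern case (i) only.

*Boundedness.* On every compact interval $[0,t]$ in the domain of a solution,
$$\|\Theta\|_{[0,t]}\le\max\{\tfrac12\|v\|_{[0,t]},\ \sigma_1(\max\{|\phi(0)|,N\})\}.$$
This follows from Proposition 2, or from Proposition 1(a) with $\nu=\max\{|\chi(0)|,N\}$. Insert it in (5). Since $\|v\|_{[0,t]}$ is finite, the term $\frac12\|v\|_{[0,t]}$ can be dropped.

Thus $v$ and $\varepsilon$ are bounded by a $\mathcal K_\infty$ function of $\max\{|\phi(0)|,N\}$. So are $X$, $\chi$ and $x_f$, by (4), Proposition 1(a) and (11). These variables and $e$ determine $\phi$ through a continuous map that vanishes at zero. Hence
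$$|\phi(t)|\le\sigma_2(\max\{|\phi(0)|,N\}).\tag{13}$$
In particular $y$ is bounded, so each neuron has a positive minimum inter-spike time. Together with (13), this proves item 1 of Objective 1.

*Convergence.* Fix $r,\eta>0$, suppose $|\phi(0)|,N\le r$, and let $N_\eta=\max\{N,\eta\}$. By (13) and Proposition 1(b) or 2, there is $T_1=T_1(r,\eta)$ such that, for every $t_0\ge0$,
$$\|\Theta\|_{[t_0+T_1,\infty)}\le\max\{\tfrac12\|v\|_{[t_0,\infty)},\sigma(N_\eta)\}.$$
Apply (5) from time $t_0+T_1$ and wait until its $\beta_0$ term is below $\eta$. For some $T_2=T_2(r,\eta)$,
$$\|v\|_{[t_0+T_2,\infty)}\le\max\{\tfrac12\|v\|_{[t_0,\infty)},\sigma_3(N_\eta)\}.$$
After a number of iterations depending only on $r$ and $\eta$, we have $|v|\le\sigma_3(N_\eta)$. The propositions, (4) and (11) then bound $\varepsilon$, $\chi$, $X$ and $x_f$ in turn. Therefore $|\phi(t)|\le\sigma_4(N_\eta)$ for $t\ge T_3(r,\eta)$, with $\sigma_4$ independent of $r$ and $\eta$.

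Take $\gamma=\max\{\sigma_2,\sigma_4\}$. Let $\tilde\beta(r,t)$ be the supremum of $|\phi(t')|$ over all $t'\ge t$ and all solutions with $|\phi(0)|\le r$ and $|\phi(t')|>\gamma(N)$, or zero if there are none. By (13) these solutions have $N<r$. So $\tilde\beta$ is monotone in each argument, is at most $\sigma_2(r)$, and tends to zero as $t\to\infty$. Any $\mathcal{KL}$ majorant of $\tilde\beta$ satisfies (7). ∎

**Remark 1.** In case (i), the design also satisfies Assumption 1 of [1]. The system $\Sigma_{\rm cont}$ defined there obeys (12) with $e=-\hat y_e$ and with $w$ replaced by $w-\hat y_e$, so the same proof applies.

### 5.3 Necessity of the gain condition

**Theorem 2.** *There is $C_n$, depending only on $n$, with the following property. Let $\gamma_1,\dots,\gamma_n\in\mathcal K_\infty$ be $O(s)$ at zero, with $\Gamma>0$. Then some single-output plant satisfies Assumption 1 with these gains and has the following behavior. For every $\alpha$ with $\alpha_{1,1}>C_n/\Gamma$, every receiver and every $r>0$, there is a closed-loop solution with $w=0$, $|d|\le1$ and $|x_p(t)|\ge r$ for all $t\ge0$.*

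*Proof.* Let $j$ attain the maximum in the definition of $\Gamma$, and let $\mu=2^{-n-1}$. Consider the plant with state $(z_1,\dots,z_n,\zeta)$, where $z_i=z_1^{(i-1)}$, given by
$$\big(\tfrac d{dt}+1\big)^nz_1=\zeta\,\mathrm{sat}(d),\qquad\dot\zeta=-\zeta+\mu\gamma_j(|u-z_j|).$$
The analog controller $u=q_j$ gives $|\zeta(t)|\le e^{-t}|\zeta(0)|+\mu\gamma_j(\|\varepsilon_j\|_{[0,t]})$, and (4) follows. The transfer function from $\zeta\,\mathrm{sat}(d)$ to $v$ is $(s/(s+1))^n$, whose $L^\infty$ gain is at most $2^n$. Hence
$$|v(t)|\le Ce^{-t/2}|X(0)|+\tfrac12\gamma_j(\|\varepsilon_j\|_{[0,t]})$$
for a constant $C$, which gives (5).

Fix a nonzero smooth function $g$, supported in $(0,1)$, with $\int g=0$ and $|g|\le1/2$. There is $c_1\in(0,1)$ such that each of $|g|,\dots,|g^{(n-1)}|$ is at least $c_1$ on a set of measure at least $c_1$. Write $a=\alpha_{1,1}$. For $\tau\in(0,1]$ and signs $b_k=\pm1$, let
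$$z_1(t)=\frac a\tau\big(1+b_kg(t/\tau-k)\big),\qquad t\in[k\tau,(k+1)\tau].$$
Then $|(\frac d{dt}+1)^nz_1|\le C'a\tau^{-n-1}$, with $C'$ depending only on $n$. Moreover, $z_1$ is positive and has integral $a$ over each period. With $\xi(0)=0$ and $w=0$, the spikes occur at $\tau,2\tau,\dots$ *whatever the signs*. The receiver therefore produces one fixed input $u$.

On each period, the two candidates for $z_j$ differ by $2a\tau^{-j}|g^{(j-1)}|$. With $s=c_1a\tau^{-j}$, we can thus choose each $b_k$ so that
$$\int_{k\tau}^{(k+1)\tau}\gamma_j(|u-z_j|)\,dt\ge\tfrac12c_1\tau\gamma_j(s).$$
Take $\zeta(0)=Z:=\mu c_1\gamma_j(s)/4$. Then $\zeta((k+1)\tau)\ge e^{-\tau}(\zeta(k\tau)+2\tau Z)$. Since $e^\tau\le1+2\tau$, we obtain $\zeta(k\tau)\ge Z$ for all $k$, and $\zeta\ge Z/3$ at all times.

The trajectory is generated by $d=\zeta^{-1}(\frac d{dt}+1)^nz_1$, provided that this satisfies $|d|\le1$. It is enough that $C'a\tau^{-n-1}\le Z/3$, which holds if
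$$\gamma_j(s)\ge C''a\,(s/a)^{(n+1)/j}$$
for a suitable $C''\ge1$ depending only on $n$. If $a\Gamma>C_n:=(C'')^n$, this inequality holds for arbitrarily large $s$. The corresponding $\tau$ tends to zero and $Z$ tends to infinity. ∎

The conclusion of Theorem 2 is incompatible with (7). Combining the two theorems gives the following characterization.

**Corollary 1.** *Fix $\gamma_1,\dots,\gamma_n\in\mathcal K_\infty$ that are $O(s)$ at zero, and consider all plants that satisfy Assumption 1 with these gains.*

- *(i) Each of them admits a receiver achieving Objective 1 for all thresholds if and only if $\Gamma=0$. In that case a first-order linear decoder suffices.*
- *(ii) Each of them admits a receiver achieving Objective 1 for some threshold vector if and only if $\Gamma<\infty$.*

## 6 Satisfaction of Assumption 1

### 6.1 A class of nonlinear systems

Consider the uncertain chain
$$\dot z_j=z_{j+1}\ \ (j<n),\qquad\dot z_n=u+f(z,d),\qquad y=z_1+w,\tag{14}$$
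with $z_j\in\mathbb R^{n_y}$ and $|f(z,d)|\le\psi(z)+|d|$. Here $f$ and $\psi\ge0$ are continuous and $\psi(z)=O(|z|)$ at zero. Growth at infinity is measured with $\langle z\rangle=\max_j|z_j|^{1/j}$.

**Proposition 3.** *If $\psi(z)=O(\langle z\rangle^{n+1})$ at infinity, a static controller depending only on $\psi$ makes (14) satisfy Assumption 1 with $\Gamma<\infty$. If $\psi(z)=o(\langle z\rangle^{n+1})$, one can obtain $\Gamma=0$.*

The proof is in Appendix C. The next theorem shows that the exponents $(n+1)/j$ cannot be improved by another controller. We call (14) with $f=\psi(z)\,\mathrm{sat}(d)$ the *extremal plant*.

**Theorem 3.** *Consider (14).*

- *(i) If $\psi(z)=o(\langle z\rangle^{n+1})$, a linear decoder and a continuous controller achieve Objective 1 for all thresholds.*
- *(ii) If $\psi(z)=O(\langle z\rangle^{n+1})$, the timing decoder achieves Objective 1 for all sufficiently small thresholds.*
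- *(iii) Suppose $nn_y\ge2$ and $\liminf_{|z|\to\infty}\psi(z)/\langle z\rangle^{n+1}>0$. For every $\alpha$, every LTI decoder $\dot x_f=A_fx_f+B_fy_s$, $\hat y=C_fx_f$, and every finite-dimensional controller with continuous maps driven by $\hat y$, the extremal plant has a finite escape time for some initial state and some $|d|\le1$, with $w=0$.*
- *(iv) Suppose $\psi(z)\ge\langle z\rangle^{n+1}(\ln\langle z\rangle)^p$ for large $z$, with $p>1/n$. Then such an escape occurs for every $\alpha$ and every receiver, before the first spike.*

*Proof.* Items (i) and (ii) follow from Proposition 3 and Theorem 1. For the others we prescribe a trajectory on $[0,T)$ and write $\tau=T-t$ and $z_{n+1}=\dot z_n$. Once we show that $\psi(z)\ge|z_{n+1}|+|u|$, the disturbance $d=(z_{n+1}-u)/\psi(z)$ makes it a closed-loop solution. We take $\xi(0)=0$.

(iii) Let $z_j=z_0^{(j)}$, where $z_0=R\sin(\ln\tau)$ if $n\ge2$, and $z_0=R(\cos\ln\tau,\sin\ln\tau)$ if $n=1$. Any further components are zero, and $R\ge1$. The constants $c,C>0$ below do not depend on $R$ or $\tau$.

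We have $|z_{n+1}|\le CR\tau^{-n-1}$. If $n=1$, then $\langle z\rangle=R/\tau$. If $n\ge2$, then $\tau z_1=-R\cos\ln\tau$ and $\tau^2z_2=-R(\cos\ln\tau+\sin\ln\tau)$ have no common zero, so $\langle z\rangle\ge c\sqrt R/\tau$. In both cases $\psi(z)\ge cR^{3/2}\tau^{-n-1}$ for small $\tau$. Fix $R$ so large that $\psi(z)\ge2|z_{n+1}|$ for small $\tau$.

By (2), $|Y|\le2R+|\alpha|$. Started at zero, the decoder satisfies
$$x_f(t)=B_fY(t)+\int_0^tA_fe^{A_f(t-s)}B_fY(s)\,ds,$$
which is bounded uniformly in $T\le1$. For small $T$, the controller state started at zero stays in the unit ball, so $u$ is bounded independently of $T$. Decreasing $T$ further gives $\psi(z)\ge2|u|$.

(iv) Take $1<k<np$, and let the only nonzero component of $z_1$ be $\tau^{-1}(\ln\frac1\tau)^{-k}$. As $\tau\to0$, $|z_j|\sim(j-1)!\,\tau^{-j}(\ln\frac1\tau)^{-k}$. Using $\langle z\rangle\ge|z_n|^{1/n}$,
$$\psi(z)/|z_{n+1}|\ge c\,(\ln\tfrac1\tau)^{p-k/n}\to\infty .$$
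Since $k>1$, $\int_0^T|z_1|\to0$ as $T\to0$, so there is no spike when $T$ is small. Then $u$ is the response to the empty spike train, which is essentially bounded on $[0,1]$. The required inequality holds for small $T$. ∎

At critical growth, items (ii) and (iii) apply to the same plant. In that case spikes carry enough information for stabilization, but the architecture of [1] cannot use it.

### 6.2 Loops with linear gain

Every stabilizable and detectable LTI plant satisfies Assumption 1 with $n=1$ and linear $\gamma_1$, so $\Gamma=0$. Under the combined conditions of [1, Proposition 3 and Lemma 2], with a continuous controller and in the notation used there, one can take $\gamma_1=\gamma_p\circ\gamma_w$. The small-gain condition $c\gamma_p(\gamma_w(2s))<s$ then bounds $\gamma_1$ by a linear function. Both classes are covered by Theorem 1(i).

## 7 Illustrative examples

*A scalar plant.* Let $\dot x=|x|^{p-1}x+u+d$ and $y=x+w$, with $p\ge1$. By Theorem 3, a linear synapse works for all thresholds if $p<2$, and the timing decoder works for small thresholds if $p=2$.

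For $p>2$ no receiver works, even with $d=w=0$. Let $U$ bound its response to the empty spike train on $[0,1]$, and take $\xi(0)=0$ and $x(0)>(2U)^{1/p}$. Then $\dot x\ge x^p/2$ until the first spike or time $1$, so $\int x\,dt\le2x(0)^{2-p}/(p-2)$. For large $x(0)$, the state escapes before time $1$ and before any spike.

*The Lorenz system.* Let $a,b,c>0$ and
$$\dot x_1=a(x_2-x_1),\quad\dot x_2=bx_1-x_2-x_1x_3+u+d,\quad\dot x_3=x_1x_2-cx_3,$$
with $y=x_1+w$. The controller $u=-(a+b)q_1$ gives
$$\tfrac12\tfrac d{dt}|x|^2=-ax_1^2-x_2^2-cx_3^2+x_2\big(d-(a+b)\varepsilon_1\big).$$
The ISS gain is linear, and so is $v=a(x_2-x_1)$. Hence $\Gamma=0$, although the closed loop is not globally Lipschitz. Two neurons, one linear synapse and the four states of (9) give global practical ISS for all thresholds.

## 8 Conclusions

For ISS loops whose error gains are linearly bounded at zero, the index $\Gamma$ decides whether all loops with those gains can be closed through integrate-and-fire neurons. It also gives the largest usable threshold for that class, up to a factor depending only on $n$. The converse is a worst-case statement, so an individual plant may do better.

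The best constants $c_n$ and $C_n$ remain unknown. For chains, Theorem 3 leaves open the logarithmic range between items (ii) and (iv), and linear decoding at critical growth when $n=n_y=1$. The parameters of (9) were chosen for the proof and are conservative.

## Appendix A. Proof of Proposition 1

**Scaled errors.** Let $S$ be the upper shift matrix of size $n+1$. Choose $k=(k_0,\dots,k_n)^\top$ so that the eigenvalues of $H=S-k\,(1\ 0\ \cdots\ 0)$ have real part below $-3$, and choose $P\succeq I$ with $H^\top P+PH\preceq-6P$. Let $D=\mathrm{diag}(0,\dots,n)$, take $b\ge1$ with $|DE|_P\le b|E|_P$ for all $E$, and set $\kappa=1/(2b)$. We will have $L_0\ge2$.

For $m\ge1$ let $E_m=(\tilde z_j/m^j)_{j=0}^n$. If $m(t)\ge L(t)$ is absolutely continuous, (12) gives
$$\dot E_m=mHE_m-\frac{\dot m}mDE_m+m\,\omega .$$
The $j$th entry of $\omega$ is $k_j\big((1-(L/m)^{j+1})\iota-e\big)$, plus $w/m$ if $j=0$, plus $v/m^{n+1}$ if $j=n$. Hence there is $K\ge1$ with $|\cdot|_P\le K|\cdot|$ and
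$$\tfrac d{dt}|E_m|_P\le\Big(b\frac{|\dot m|}m-3m\Big)|E_m|_P+Km\Big(\nu+\frac M{m^{n+1}}+\mathbf 1_{m\ne L}|\iota|\Big).\tag{A.1}$$
By (9), $\dot L\ge-\kappa L^2$. Thus $\frac d{dt}(1/L)\le\kappa$ and $|\dot L|\le\dot L+2\kappa L^2$. For $V=|E_L|_P$ and $W=V/L^b$, we obtain
$$\dot V\le\Big(b\frac{\dot L}L-2L\Big)V+KL\Big(\nu+\frac M{L^{n+1}}\Big),\qquad
\dot W\le-2LW+KL^{1-b}\Big(\nu+\frac M{L^{n+1}}\Big).\tag{A.2}$$

**The staircase.** Let $\rho=(14K4^b)^2$. Consider a sequence with $\Lambda_0=L_0\ge2$ and $\Lambda_{i+1}\ge\rho\Lambda_i$, to be fixed in Step 6. Let $\Lambda$ equal $\Lambda_0$ on $[0,\rho/2]$, equal $\Lambda_i$ on $[\rho^i,\rho^{i+1}/2]$ for $i\ge1$, and be affine in between. Define
$$a(\ell)=\min\{\rho^i:i\ge1,\ \Lambda_i\ge2\ell\},\qquad\bar a(\ell)=\sup_{s\ge1}s^{-2b}a(s\ell),\qquad R=12K\bar a .$$
The growth of the sequence $\Lambda_i$ gives
$$\Lambda(a(\ell))\ge2\ell,\qquad a(s\ell)\le\rho s\,a(\ell)\ \ (s\ge1),\qquad a\le\bar a\le\rho a.\tag{A.3}$$
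The function $\bar a$ is nondecreasing and $\bar a(\ell)/\ell^{2b}$ is nonincreasing, so $R$ is locally Lipschitz. Below, $C$ and $C_*$ denote constants that depend only on $n$. In particular, they do not depend on the $\Lambda_i$.

**Step 1: a confidence bound.** In case (a), call every time *admissible*. In case (b), call $t$ admissible if $t\ge1/\kappa$ and $\lambda\ge-\nu$ on $[t-1/\kappa,t]$. The negative part of $\lambda$ decays at least at rate $\kappa$. So $\lambda\ge-\nu$ always in case (a), and in case (b) all times beyond some $T_0(r)$ are admissible.

We claim that, for admissible $t$ and every $\ell\ge L(t)$,
$$|E_\ell(t)|_P\le3K\big(\bar a(\ell)+\nu+M/\ell^{n+1}\big).\tag{A.4}$$
Let $m(\tau)=(1/\ell-\kappa(t-\tau))^{-1}$ on $(\tau_0,t]$, where $\tau_0=(t-1/(\kappa\ell))_+$. Then $\dot m=-\kappa m^2$ and $m\ge\max\{L,\ell\}$. If $|\iota|>a(m)$, the first term of $\dot\lambda$ is at least $3m^2|\iota|$ by (A.3). That term is nonnegative and equals $\dot\lambda+\kappa L\lambda\le\dot\lambda+m^2$. So in all cases
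$$|\iota|\le a(m)+1+\dot\lambda/m^2 .$$
By (A.1), $U=|E_m|_P$ satisfies
$$\dot U\le-2mU+Km\big(a(m)+1+\nu+M/\ell^{n+1}\big)+K\dot\lambda/m.$$
Integrate with the factor $\exp(-2\int_\tau^tm)=(\ell/m(\tau))^{4b}$. There are three contributions.

- We have $a(m)\le(m/\ell)^{2b}\bar a(\ell)$ and $\int(\ell/m)^{2b}m\,d\tau\le1$. The middle term thus contributes at most $K(\bar a(\ell)+1+\nu+M/\ell^{n+1})$.
- The weight $(\ell/m)^{4b}/m$ increases to $1/\ell$, and $\lambda+\nu\ge0$. By integration by parts, the last term contributes at most $K(\lambda(t)+\nu)/\ell\le K(1+\nu)$.
- If $t\ge1/(\kappa\ell)$, the initial term vanishes, because $m\to\infty$ at $\tau_0$ while $U$ stays bounded. Otherwise we are in case (a), and it is at most $K\nu$.

Since $\bar a\ge1$, these add up to (A.4).

**Step 2: the gain is bounded.** Suppose $|(\tilde z,\lambda)(0)|\le\nu$, which is all that Step 1 uses in case (a). Let $\theta=\rho^{-1/(2b)}$ and $\ell_i=\theta\Lambda_i/2$ for $i\ge1$.

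If $s\theta\le1$, then $a(s\ell_i)\le\rho^i$. If $s\theta>1$, (A.3) gives $a(s\ell_i)\le\rho(s\theta)^{2b}\rho^i=s^{2b}\rho^i$. Therefore $\bar a(\ell_i)\le\rho^i$.

Choose $i$ with $\rho^i\ge\nu+M$ and $\ell_i\ge L_0+\nu$. If $L$ ever exceeds $\Lambda_i$, there is an interval $[t_1,t_2]$ on which $\ell_i\le L\le2\Lambda_i$, with $L(t_1)=\ell_i$ and $L(t_2)>\Lambda_i$. By (A.4), $V(t_1)\le6K\rho^i$. By (A.2), $W\le6K\rho^i/\ell_i^b$ on $[t_1,t_2]$. On this interval,
$$|\iota|\le V+\nu\le6K\rho^i(4/\theta)^b+\rho^i\le7K4^b\rho^{i+1/2}=\rho^{i+1}/2 .$$
Thus $\Lambda(|\iota|)\le\Lambda_i$, and $\dot L\le0$ whenever $L>\Lambda_i$. This is a contradiction.

Hence $L\le\Lambda_i$, and (A.4) bounds $\tilde z$. Since $\nu$ can always be enlarged, $|(\tilde z,\lambda)|$ is bounded on every solution by a nondecreasing function of $\max\{|(\tilde z,\lambda)(0)|,M,\nu\}$.

**Step 3: overshoots are short.** Define
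$$F=K(\nu+1),\qquad\ell=\max\{2L_0,\ M^{1/(n+1)},\ \Lambda(3F)\},\qquad A=a(\ell).$$
Since $\Lambda(A)\ge2\ell>\Lambda(3F)$, we have $A>3F\ge\nu+1$. At admissible times, (A.4) gives $|E_m|_P\le6K\bar a(m)$ for $m\ge\max\{\ell,L\}$. Also $\lambda_+\ge L/2$ when $L\ge\ell$. Consequently,
$$L\ge\ell\ \Rightarrow\ |\tilde z_j|\le r_j,\qquad\quad L\le2\ell\ \Rightarrow\ |\tilde z_j|+r_j\le CA\ell^j.\tag{A.5}$$

Consider an interval of admissible times on which $L>\ell$. If $V\le2F$, then $|\iota|\le3F$ and $\Lambda(|\iota|)<L$. It follows that $\dot L\le-\kappa L^2/2$ and $\dot V\le-2LV+LF$. So once $V\le F$, this persists, and the interval ends within time $2/(\kappa\ell)$.

Before that, $V>F\ge1$ and $\dot W\le-LW$. Therefore
$$\tfrac d{dt}W^{1/b}\le-V^{1/b}/b\le-1/b,\qquad W^{1/b}\le6K\bar a(L)/L\le6K\rho^2A/\ell .$$
The whole interval is thus shorter than $T_\ell:=CA/\ell$. By (A.3), $T_\ell$ is bounded by a constant.

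**Step 4: the output error.** Let $p_j=(|\varepsilon_j|-CA\ell^j)_+$, with $C$ from (A.5). When $L\ge\ell$, (A.5) gives $s_j\varepsilon_j\le0$. When $L\le2\ell$ and $p_j>0$, it gives $s_j\varepsilon_j<0$ and $|s_j|\ge p_j$. At admissible times, therefore,
$$\dot p_j\le|\varepsilon_{j+1}|-\mathbf 1_{L\le2\ell}\,p_j^2 .$$

Suppose that $[t-T_\ell-1/\ell,t]$ consists of admissible times and that $|\varepsilon_{j+1}|\le Z$ there. By Step 3, $L(t')\le\ell$ for some $t'\in[t-T_\ell,t]$. Since $\frac d{dt}(1/L)\le1/2$, we have $L\le2\ell$ on $[t'-1/\ell,t']$. The function $\sqrt Z+1/\tau$ is a supersolution of $\dot p=Z-p^2$, so $p_j(t')\le\sqrt Z+\ell$. Hence
$$p_j(t)\le\sqrt Z+\ell+T_\ell Z .$$
In case (a), the earlier times are covered by $p_j(0)=0$, which gives $p_j\le(T_\ell+1/\ell)Z$.

Starting from $|\varepsilon_{n+1}|\le\ell^{n+1}$, descending induction yields $|\varepsilon_j|\le CA^{n+1-j}\ell^j$. Thus
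$$|\varepsilon_j|\le C_*a(\ell)^n\ell^j\tag{A.6}$$
for all $t$ in case (a), and after a time depending only on $r$ in case (b).

In case (b), Step 3 also provides an admissible time, bounded in terms of $r$, at which $L\le\ell$. At that time $|(\tilde z,\lambda)|$ is bounded in terms of $M$ and $\nu$, and we restart Step 2 there. In both cases $|\chi|$ is therefore bounded, at the required times, by a nondecreasing function of $\max\{M,\nu\}$.

**Step 5: small signals.** Suppose $\nu\le1$ and $M\le L_0^{n+1}$, and let $F_0=K(\nu+M/L_0^{n+1})\le2K$. If $V\le4K$, then $|\iota|\le\rho/2$, so $\dot\lambda=-\kappa L\lambda$ and $\dot L\le0$. By (A.2), the set $\{V\le F_0\}$ is invariant, and $|\lambda|$ decays exponentially in it.

In case (a) we have $V\le F_0$ and $|\lambda|\le\nu$ from the start. In case (b), $\dot W\le-W$ as long as $V>F_0\ge1/r$, and Step 2 bounds $L$ in terms of $r$. So both inequalities hold after a time depending only on $r$.

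From then on $L\le2L_0$, and
$$|\tilde z_j|+r_j\le\varrho_j:=CM/L_0^{n+1-j}+C'\nu,$$
where constants denoted $C'$ may depend on the design. Whenever $|\varepsilon_j|>\varrho_j$, (12) gives
$$\tfrac d{dt}|\varepsilon_j|\le|\varepsilon_{j+1}|-L_0(|\varepsilon_j|-\varrho_j).$$
Descending induction gives, after enlarging $C_*$,
$$|\varepsilon_j|\le\max\{C_*M/L_0^{n+1-j},\ C'\nu\},\qquad|\chi|\le C'(M+\nu).\tag{A.7}$$
In case (b) this requires a further time, during which the exponential transients fall below $\nu\ge1/r$. That time depends only on $r$, because case (a) of Step 4, applied with $M=\nu=r$, bounds $\varepsilon$.

**Step 6: choice of the staircase.** Since $\Gamma=0$, inequality (6) holds for arbitrarily small $G$. For each $\bar B>0$ there is thus $\ell^*(\bar B)\ge1$ with
$$\gamma_j(B\ell^j)\le2^{-n-2}(B/\bar B)\,\ell^{n+1}\qquad(0\le B\le\bar B,\ \ell\ge\ell^*(\bar B)).$$
Choose $\Lambda_i\ge2\ell^*(C_*\rho^{n(i+1)})$ for all $i\ge0$. If $\ell\ge L_0$ and $a(\ell)=\rho^{i+1}$, then $\ell\ge\Lambda_i/2$. So (A.6) gives $\Theta\le2^{-n-2}\ell^{n+1}$. There are three cases.

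- If $\nu\le1$ and $M\le L_0^{n+1}$, then (A.7) gives $\Theta\le\max\{M/2,\max_j\gamma_j(C'\nu)\}$.
- If $\nu\le1$ and $M>L_0^{n+1}$, then $\Lambda(3F)=L_0$ and $\ell^{n+1}\le2^{n+1}M$. Hence $\Theta\le M/2$.
- If $\nu>1$, then $\Theta\le\max\{M/2,\,(2\Lambda(3K(\nu+1)))^{n+1}\}$.

Together with the bounds on $\chi$ from Steps 4 and 5, these provide $\sigma$. ∎

## Appendix B. Proof of Proposition 2

Let $\Pi$ be the least-squares projection onto polynomials of degree at most $n$ on an interval of length $1/\ell$. By scaling, there is $K\ge1$, depending only on $n$, such that in the supremum norm
$$\|\Pi g\|\le K\|g\|,\qquad\|g-\Pi g\|\le K\|g\|,\qquad\|p^{(j)}\|\le K\ell^j\|p\|$$
for all bounded $g$ and all such polynomials $p$. Set
$$K'=6K^22^{n+1},\quad c_n=\frac{(4K')^{-n}}{6KK'},\quad G=\frac{c_n}{\bar\alpha}>\Gamma,\quad\delta=6K\bar\alpha,\quad L_0=\max\{1,4K'c_G\}.$$

On a window that contains at most one jump, $Y$ is within $|\alpha|$ of a constant, so the window is accepted. Hence $L(t)$ and $q(t)$ are well defined and locally bounded. They are measurable because each $\pi_\ell$ and its residual depend measurably on $t$.

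Fix $t$, and let $M=\|v\|_{[(t-1)_+,t]}$ and $\nu=\|w\|_{[0,t]}+\mathbf 1_{t<1}\sum_j|z_j(0)|$. Consider
$$p(\tau)=\int_0^ty+\sum_{j=1}^nz_j(t)\frac{(\tau-t)^j}{j!}.$$
Extend $\int_0^\tau z_1$ to $\tau<0$ by its Taylor polynomial of degree $n$ at zero. For $\ell\ge1$, this extension is bounded by $\sum_j|z_j(0)|/\ell$ on $[-1/\ell,0]$. Taylor's formula and (2) then give
$$\|Y-p\|_{[t-1/\ell,t]}\le\Delta(\ell):=2|\alpha|+\nu/\ell+M/\ell^{n+1}.$$
Let $\ell$ be the smallest grid value for which both $\nu/\ell$ and $m:=M/\ell^{n+1}$ are at most $\delta/(3K)$. Then $K\Delta(\ell)\le\delta$, so $L(t)\le\ell$.

If $\ell=L_0$, then $L(t)=\ell$ and $|\varepsilon_j|\le K^2\Delta(\ell)\ell^j$.

If $\ell>L_0$, then $|\pi_{L(t)}-p|\le2\delta$ on $[t-1/\ell,t]$, so $|\varepsilon_j|\le2K\delta\ell^j$. Moreover, minimality of $\ell$ gives $\delta\le3K2^{n+1}\max\{\nu/\ell,m\}$. If this maximum is $\nu/\ell$, then $\ell\le K'\nu/\delta$.

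In all cases,
$$|\varepsilon_j(t)|\le K'\max\big\{m\ell^j,\ |\alpha|L_0^j,\ \nu\max\{L_0,K'\nu/\delta\}^{j-1}\big\}.$$
The last two entries define $\sigma$. For the first, $GK'm\le GK'\delta=(4K')^{-n}$ and $(n+1-j)/j\ge1/n$. So (6) gives
$$\gamma_j(K'm\ell^j)\le K'M\Big(\frac{c_G}{L_0}+\frac1{4K'}\Big)\le\frac M2 .\qquad∎$$

## Appendix C. Proof of Proposition 3

**A Lyapunov matrix compatible with scaling.** Write (14) as $\dot z=Sz+B(u+f)$, and let $D=\mathrm{diag}(I,2I,\dots,nI)$. Set
$$J(t)=e^{-St}BB^\top e^{-S^\top t},\qquad m(t)=(1+t)^{-2n},\qquad\mathcal W=\int_0^\infty Jm\,dt\succ0 .$$
We have $SJ+JS^\top=-\dot J$ and $DJ+JD=2nJ-t\dot J$. Integration by parts gives
$$S\mathcal W+\mathcal WS^\top=BB^\top+\int_0^\infty J\dot m\,dt,\qquad D\mathcal W+\mathcal WD=\int_0^\infty J\big((2n+1)m+t\dot m\big)dt\succeq\mathcal W .$$
Let $Q=\mathcal W^{-1}$ and $F=B^\top Q$. Since $\dot m<0$, there is $\mu>0$ with
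$$(S-BF)^\top Q+Q(S-BF)\preceq-2\mu Q,\qquad QD+DQ\succeq Q .$$

**The feedback.** Let $L(r)=L_0+r$ with $L_0\ge1$, and let $A$ be a $C^1$ function with $A(0)=0$ and $A'>0$. Define
$$\zeta(z,r)=\big(z_j/(A(r)L(r)^j)\big)_{j=1}^n,\qquad N_r(z)=|\zeta(z,r)|_Q .$$
For $z\ne0$,
$$\partial_r\ln N_r(z)\le-\frac{A'}A-\frac{L'}{2L}.\tag{C.1}$$
So $N_r(z)=1$ has a unique solution $r=V(z)$. With $V(0)=0$, the function $V$ is continuous, positive definite, proper, and $C^1$ away from the origin. We use the continuous feedback
$$u=-A(r')L(r')^{n+1}F\zeta(q,r'),\qquad r'=V(q),$$
with $u=0$ at $q=0$.

Let $r=V(z)>0$, and write $A,L$ for the values at $r$. Suppose that $N_r(\varepsilon)\le\eta\le1/2$ and $|f|\le\eta AL^{n+1}$. By (C.1),
$$|\ln(A(r')/A)|+\tfrac12|\ln(L(r')/L)|\le|\ln N_r(q)|\le2\eta .$$
Hence $u=-AL^{n+1}(F\zeta(z,r)+O(\eta))$. With $r$ frozen, $\dot\zeta=L((S-BF)\zeta+O(\eta))$, where the implied constants depend only on $n$. Fix $\eta$ so small that $\frac d{dt}N_r(z)\le-\mu L/2$. Implicit differentiation then bounds $\dot V$ by a continuous negative function of $z\ne0$.

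**Dominating the nonlinearity.** If $V(z)\le r$, then $|z_j|\le CAL^j$. For every $G>\limsup_{|z|\to\infty}\psi(z)/\langle z\rangle^{n+1}$ there is $c_G$ with $\psi(z)\le c_G|z|+G\langle z\rangle^{n+1}$. Therefore
$$\psi(z)\le CAL^{n+1}\big(c_G/L+G\max\{A^{1/n},A^n\}\big).$$
We make the right-hand side at most $\eta AL^{n+1}/2$ as follows.

- In the $O$ case, take $L_0$ large and $A$ bounded by a small constant.
- In the $o$ case, for each integer $i\ge1$ the bound holds whenever $A\le i$ and $L\ge\ell_i$, for some $\ell_i$. Take $L_0\ge\ell_1$, and let $A$ tend to infinity so slowly that $A(r)>i$ implies $L(r)\ge\ell_{i+1}$.

**The gains.** There is $\eta'>0$ such that the bounds $|\varepsilon_j|\le\eta'AL^j$ imply $N_r(\varepsilon)\le\eta$. Let $r_*$ be the least $r$ such that
$$\|\varepsilon_j\|_{[0,t]}\le\eta'A(r)L(r)^j\ \text{ for all } j,\qquad\|d\|_{[0,t]}\le\tfrac\eta2A(r)L(r)^{n+1}.$$
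The decrease of $V$ holds whenever $V\ge r_*$. The usual ISS-Lyapunov comparison gives, for some $\beta\in\mathcal{KL}$,
$$V(z(t))\le r:=\max\{\beta(V(z(0)),t),\,r_*\},$$
which is (4).

Since $N_r(q)\le1+\eta$, (C.1) also gives $|v|\le|u|+|f|\le CA(r)L(r)^{n+1}$. Thus (5) holds with $\gamma_j$ defined by
$$\gamma_j\big(\eta'A(r)L(r)^j\big)=CA(r)L(r)^{n+1}.$$
These gains are $O(s)$ at zero. Moreover, $(\gamma_j(s)^j/s^{n+1})^{1/(n+1-j)}$ is a constant multiple of $1/A(r)$. Hence $\Gamma<\infty$, and $\Gamma=0$ when $A$ is unbounded. ∎
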